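\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \Q {\mathbb{Q}}
\def \EE {\mathcal{E}}
\def \NN {\mathcal{N}}
\def \XX {\mathcal{X}}

\begin{document}

\title{A small ball method for random matrices\\ with independent columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent This paper is about uniform sparse recovery with an $m \times n$ matrix, $m \le n$, whose columns are independent random vectors in the unit ball. Suppose that a column comes within distance $\alpha$ of any given $d$-dimensional subspace with probability at most $\exp(-C\log^3 n)$, where $d \ge C \log^2 n$. We prove that, with high probability, $\ell_1$ minimization recovers all signals with $c_\alpha d/\log(en/d)$ non-zero entries, stably and robustly. No isotropy, incoherence or tail bounds on the marginals are assumed. If the columns are mildly incoherent in every projection, a polynomially small probability suffices, and a converse theorem shows that its exponent is essentially optimal. For log-concave columns and for tensor products of random unit vectors, with $n$ not too large, this gives the same order of sparsity as for Gaussian matrices. For i.i.d. unit columns whose inner products exceed $\beta \le 1/(2\log^2 n)$ with probability at most $n^{-5}$, it gives sparsity of order $\min(n,\beta^{-2})/\log n$.

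\section{Introduction} \label{s: introduction}

\paragraph{Rows and columns}
Vershynin's tutorial \cite{V} is organized around four models of random matrices. Either the rows or the columns are independent, and they are either sub-gaussian or heavy-tailed. The extreme singular values are estimated there in all four models. Uniform recovery of sparse signals is obtained in three of them. The remaining model is that of {\em independent heavy-tailed columns}.

Later work on this model went through the restricted isometry property, and it loses more as the tails get heavier. Gaussian matrices allow sparsity of order $m/\log(en/m)$. For sub-exponential columns one gets $m/\log^2(en/m)$, which is sharp for restricted isometries \cite{ALPT}. Under polynomial tails one loses a power of $n/m$ \cite{GLPT}.

For independent {\em rows}, such losses can be avoided by the small ball method \cite{KM, LM, DLR}. It rests on the fact that $\|Ax\|_2^2$ is a sum of independent non-negative terms, so inconvenient terms can be discarded. For independent columns, the terms of $Ax = \sum_i x_i A_i$ cancel each other, and none can be discarded. Our purpose is to develop a small ball method for this model.

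\paragraph{Crowded subspaces}
There is an evident obstruction to sparse recovery. If a subspace $E$ of dimension $d$ contains many more than $d$ columns, then signals supported on these columns are in effect measured only $d$ times. The same happens, up to noise, if the columns are close to $E$. This suggests a principle:
\begin{quote}
{\em The recoverable sparsity is of order $d/\log(n/d)$, where $d$ is the smallest dimension of a fixed subspace that attracts too many columns.}
\end{quote}
The point is that the subspace is fixed in advance. Uniform recovery concerns exponentially many sub-matrices, while the principle refers only to the distribution of one column.

\paragraph{Main results}
Let the columns be independent and of norm at most $1$, and let $X$ be a column with a uniformly random index. Fix $\alpha, \eta \in (0,1]$ and put $p(E) = \P\{\dist(X,E) < \alpha\}$. Recovery will mean the robust null space property of Definition~\ref{NSP}, and constants may depend on $\alpha$ and $\eta$.

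\begin{enumerate}
\item {\em General columns} (Theorem~\ref{general}). Let $m \le n$ and $d \ge C\log^2 n$. If $p(E) \le \exp(-C\log^3 n)$ whenever $\dim E \le d$, then recovery holds with high probability up to sparsity $cd/\log(en/d)$.

\item {\em Incoherent columns} (Theorem~\ref{incoherent}). Suppose that, after any fixed orthogonal projection, two independent copies of $X$ have inner product at most $1/\log n$ in absolute value, except with probability $n^{-2-\eta}$. Then the same conclusion holds if $p(E) \le (\dim E/n)^{1+\eta}$ for $1 \le \dim E \le d$, where $d \le n$.

\item {\em Converse} (Theorem~\ref{converse}). Suppose that one subspace of dimension $d \le cn$ has $p(E) \ge (d/n)^{1-\eta}$. Then, with high probability, recovery fails at sparsity $O(1+d/\log(n/d))$ unless noise is amplified by a factor of order $1/\alpha$. This holds for every decoder.
\end{enumerate}

So for incoherent columns the principle holds, up to an arbitrarily small change of the exponent and up to the value of the robustness constant. For general columns a gap remains between the probabilities in the first and third results; see Remark~\ref{r: gap}.

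\paragraph{Methods}
We condition on the event that recovery fails and expose the columns that carry the largest entries of a bad vector, in a partly random order. Each new column has a conditional distribution given the previous ones. We remove from the column the directions in which that distribution is heavy, and we add up what remains. After centering, the sum is a martingale. It turns out to be a dual certificate, which shows that the vector was not bad after all.

\paragraph{Applications}
Section~\ref{s: applications} gives the optimal sparsity $cm/\log(en/m)$ for three classes of columns:
\begin{enumerate}
\item arbitrary isotropic log-concave vectors, for $n \le \exp(cm^{1/6})$;
\item tensor products of $p$ random unit vectors in $\R^N$, for $p\log^3 n \le cN$;
\item sparse vectors with $O(\log n)$ non-zero entries, for $n$ polynomial in $m$.
\end{enumerate}
The third case is usually proved by graph expansion. Here it follows from the same theory as the other two.

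We also show that independence removes the square-root bottleneck. For a deterministic matrix, coherence $\beta$ guarantees sparsity of order $1/\beta$ only. For i.i.d. unit columns with $\P\{|\ip{A_1}{A_2}| > \beta\} \le n^{-5}$ and $\beta \le 1/(2\log^2 n)$, we obtain sparsity $c\min(n,\beta^{-2})/\log n$, simultaneously for all supports and signs. Related work is discussed further in Section~\ref{s: notes}.

\section{Preliminaries} \label{s: preliminaries}

Throughout, $A$ is a real $m \times n$ matrix with columns $A_1,\ldots,A_n$, and $B_2^m$ is the Euclidean unit ball. If $A_i$ has distribution $\mu_i$, we write
$$
\mu = \frac{1}{n}\sum_{i=1}^n \mu_i ,
$$
and $X, X'$ denote independent random vectors with distribution $\mu$. The restriction of $x \in \R^n$ to $S \subseteq [n]$ is denoted $x_S$.

\subsection{The null space property}

\begin{definition}[Robust null space property] \label{NSP}
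A matrix $A$ has the {\em robust null space property} of order $k$ with constant $\tau$ if
$$
\|x_S\|_1 \le \frac14 \|x\|_1 + \tau \sqrt{|S|}\, \|Ax\|_2
\quad \text{for all } x \in \R^n \text{ and all } S \subseteq [n],\ |S| \le k.
$$
\end{definition}

This property implies uniform recovery \cite[Theorem~4.19]{FR}. Namely, let $x \in \R^n$ and $\|y - Ax\|_2 \le \delta$, and let $\hat x$ minimize $\|z\|_1$ subject to $\|y - Az\|_2 \le \delta$. Then
$$
\|\hat x - x\|_1 \le 4 \min_{|S| \le k} \|x_{S^c}\|_1 + 8\tau\sqrt{k}\,\delta .
$$
In geometric terms, the symmetric convex hull of the columns is centrally $k$-neighborly \cite{Donoho}.

\subsection{Three standard tools}

\begin{lemma}[Exponential moments of martingales] \label{mgf}
Let $M$ be a sum of real martingale differences $\Delta_j$ with $|\Delta_j| \le 2t$, whose conditional variances are bounded by numbers $\sigma_j^2$. Then for $\lambda > 0$,
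$$
\E e^{\lambda|M|} \le 2\exp\Big( \frac{\lambda^2}{2} e^{2\lambda t} \sum_j \sigma_j^2 \Big).
$$
\end{lemma}

\begin{proof}
Apply $e^u \le 1 + u + \frac12 u^2 e^{|u|}$ conditionally to $u = \pm\lambda\Delta_j$, and iterate.
\end{proof}

\begin{lemma}[Summation by parts] \label{Abel}
Let $a_1 \ge \cdots \ge a_k \ge 0$. If $\sum_{i \le s} e_i \le Ls$ for all $s \le k$, then $\sum_i a_i e_i \le L \sum_i a_i$. The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
Write $\sum_i a_i e_i = \sum_s (a_s - a_{s+1}) \sum_{i \le s} e_i$ with $a_{k+1} = 0$.
\end{proof}

\begin{theorem}[Nets for half-spaces, see \cite{HW, KPW}] \label{net}
Let $\mu$ be a finitely supported probability measure on $\R^m$, and let $\varepsilon \in (0,1/2)$. There is a subset of the support of $\mu$, of cardinality at most $Cm\varepsilon^{-1}\log(1/\varepsilon)$, that meets every open half-space of measure at least $\varepsilon$. Here $C$ is an absolute constant.
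\end{theorem}

\section{Sparse recovery with independent columns} \label{s: recovery}

\subsection{The recovery theorems}

\begin{theorem}[General columns] \label{general}
Let $A$ be an $m \times n$ matrix ($m \le n$) whose columns are independent random vectors in $B_2^m$. Let $\alpha \in (0,1]$, and let $q$ be an integer with $C \le q \le d/2$. Assume that
\begin{equation} \label{SB general}
\P\{\dist(X,E) < \alpha\} \le n^{-7q} \quad \text{for every subspace $E$ with } \dim E \le d.
\end{equation}
Let $1 \le k \le n$ satisfy
$$
C k \log(en/k)\, (n/k)^{C/\sqrt q} \le d .
$$
Then, with probability at least $1 - n^{-1/20}$, the matrix $A$ has the robust null space property of order $k$ with constant $C_0/\alpha^2$. Here $C$ depends only on $\alpha$, and $C_0$ is an absolute constant.
\end{theorem}

Under a mild incoherence assumption, a much weaker small ball estimate suffices.

\begin{theorem}[Incoherent columns] \label{incoherent}
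Let $A$ be an $m \times n$ matrix whose columns are independent random vectors in $B_2^m$. Let $\alpha, \eta \in (0,1]$, $d \le n$ and $0 < t \le 1/C$. Assume that
\begin{align}
&\P\{\dist(X,E) < \alpha\} \le (\dim E/n)^{1+\eta} &&\text{for every subspace $E$ with } 1 \le \dim E \le d, \label{SB}\\
&\P\{|\ip{PX}{X'}| > t\} \le n^{-2-\eta} &&\text{for every orthogonal projection } P. \label{IN}
\end{align}
Let $1 \le k \le n$ satisfy
\begin{equation} \label{k range}
C k \log(en/k)\, (n/k)^{Ct} \le d .
\end{equation}
Then, with probability at least $1 - n^{-\eta/20}$, the matrix $A$ has the robust null space property of order $k$ with constant $C_0/(\alpha^2\eta)$. Here $C$ depends only on $\alpha$ and $\eta$, and $C_0$ is an absolute constant.
\end{theorem}

\begin{remark}[The optimal order] \label{r: order}
Take $q = \lceil \log^2 n\rceil$ in Theorem~\ref{general}, or $t = 1/\log n$ in Theorem~\ref{incoherent}. The last factor in the condition on $k$ is then at most $e^C$, and the conclusions hold for
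\begin{equation} \label{optimal order}
k \le \frac{cd}{\log(en/d)},
\end{equation}
where $c>0$ depends only on $\alpha$ and $\eta$. The requirements $q \ge C$ and $t \le 1/C$ can fail only for bounded $n$, in which case \eqref{optimal order} is vacuous for small $c$.
\end{remark}

\subsection{Test maps}

Both theorems follow from one proposition. Its hypothesis says that to each possible column $z$ we can assign a vector $\varphi(z)$ that detects $z$ and nearly ignores the other columns.

\begin{definition}[Test maps] \label{test maps}
Suppose $\mu$ has finite support $\XX \subset B_2^m$. We say that $\mu$ {\em admits test maps} with parameters $(\alpha,\eta,t,d)$ if the following holds. For every $D \in [1, d/3]$, every subspace $F$ with $\dim F \le 2D$, and every probability measure $\nu$ on $\XX$, there is a map $\varphi : \XX \to B_2^m \cap F^\perp$ such that
\begin{enumerate}
\item[(i)] $\int \ip{\varphi(z)}{y}^2 \, d\nu(z) \le 1/D$ for all $y \in B_2^m$;
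\item[(ii)] $\P\{\ip{\varphi(X)}{X} < \alpha^2\} \le (3D/n)^{1+\eta}$;
\item[(iii)] $\P\{|\ip{\varphi(X)}{X'}| > t\} \le n^{-2-\eta}$.
\end{enumerate}
\end{definition}

\begin{proposition}[Test maps imply recovery] \label{main}
Let the columns of $A$ be independent random vectors in $B_2^m$ that take finitely many values. Assume that $\mu$ admits test maps with parameters $(\alpha,\eta,t,d)$, where $\alpha,\eta \in (0,1]$, $0 < t \le 1/C$ and $d \le n$. Let $1 \le k \le n$ satisfy \eqref{k range}. Then, with probability at least $1 - n^{-\eta/20}$, the matrix $A$ has the robust null space property of order $k$ with constant $2000/(\alpha^2\eta)$. Here $C$ depends only on $\alpha$ and $\eta$.
\end{proposition}

We prove this in Section~\ref{s: certificate}. First we deduce the two theorems.

\begin{proof}[Proof of Theorem~\ref{incoherent}]
{\bf Step 1: Discretization.}
Apply to each column a fixed measurable map $B_2^m \to B_2^m$ that has finite range and moves points by at most $\delta$. For small $\delta$, the resulting matrix $A^\delta$ satisfies the assumptions with $\alpha/2$ and $2t$ in place of $\alpha$ and $t$. The matrices that violate Definition~\ref{NSP} form an open set. By Fatou's lemma, the probability of failure for $A$ is at most the lower limit of those for $A^\delta$ as $\delta \to 0$. After adjusting the constants, we may thus assume that the columns take finitely many values.

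{\bf Step 2: Linear test maps.}
Let $D, F, \nu$ be given. The matrix $\Sigma = \int z \otimes z \, d\nu(z)$ has trace at most $1$, so fewer than $D$ of its eigenvalues exceed $1/D$. Let $E$ be spanned by $F$ and the corresponding eigenvectors. Then $\dim E \le 3D \le d$.

Let $\varphi$ be the orthogonal projection onto $E^\perp$. Property (i) holds by construction. Since $\ip{\varphi(z)}{z} = \dist(z,E)^2$, property (ii) follows from \eqref{SB}, applied to an arbitrary line if $E = \{0\}$. Property (iii) is \eqref{IN}. Proposition~\ref{main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
As before, we may assume that $\mu$ has finite support $\XX$. Note that $d < m \le n$, since otherwise $E = \R^m$ would violate \eqref{SB general}; the case $n=1$ is trivial. In particular $n$ is large. We shall construct test maps with parameters $(\alpha, 1, t, d/2)$, where $t = q^{-1/2}$.

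{\bf Step 1: A net.}
By Theorem~\ref{net} there is a set $\NN \subseteq \XX$ with $|\NN| \le n^5$ that meets every open half-space of measure at least $n^{-3}/2$. Hence, for every $u \in \R^m$,
\begin{equation} \label{net property}
\max_{g \in \NN} |\ip{u}{g}| \le t \quad \text{implies} \quad \P\{|\ip{u}{X'}| > t\} \le n^{-3}.
\end{equation}

{\bf Step 2: Greedy projections.}
Let $D \le d/6$, $F$ and $\nu$ be given. We maintain a subspace $E$, initially $F$, and for each $z \in \XX$ a set $\NN_z \subseteq \NN$, initially empty. At each moment, $\varphi(z)$ is the projection of $z$ onto $(E + \spn \NN_z)^\perp$. We make the following moves as long as possible.
\begin{enumerate}
\item If $|\ip{\varphi(z)}{g}| > t$ for some $z \in \XX$ and $g \in \NN$, add $g$ to $\NN_z$.
\item If $\int \ip{\varphi(z)}{y}^2 d\nu(z) > 1/D$ for some $y \in B_2^m$, replace $E$ by $E + \R y$.
\end{enumerate}
No move increases any $\|\varphi(z)\|_2$. Adjoining a vector $y \in B_2^m$ to $E + \spn\NN_z$ decreases $\|\varphi(z)\|_2^2$ by at least $\ip{\varphi(z)}{y}^2$. So the first move is made at most $t^{-2} = q$ times for each $z$. The second move decreases $\int \|\varphi\|_2^2 \, d\nu$ by more than $1/D$, so it is made at most $D$ times. The process therefore stops, with $\dim E \le 3D$ and $|\NN_z| \le q$.

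{\bf Step 3: Union bound.}
Property (i) holds because the second move is unavailable. Property (iii) follows from \eqref{net property} because the first move is unavailable. Finally, $\ip{\varphi(z)}{z} = \dist(z, E + \spn\NN_z)^2$. If this is less than $\alpha^2$, then $z$ is within $\alpha$ of one of at most $n^{5q}$ subspaces $E + \spn(g_1,\ldots,g_q)$ with $g_i \in \NN$. Each has dimension at most $3D + q \le d$. By \eqref{SB general}, the probability in (ii) is at most $n^{5q-7q} \le n^{-2} \le (3D/n)^2$. Proposition~\ref{main} now applies.
\end{proof}

\begin{remark}[Deterministic perturbations] \label{r: smoothed}
Suppose that each column satisfies \eqref{SB general} for subspaces of dimension up to $d+1$. Let $B$ be any fixed matrix with columns in $B_2^m$. Since $\dist(A_i + B_i, E) \ge \dist(A_i, E + \R B_i)$, Theorem~\ref{general} applies to $(A+B)/2$ with $\alpha/2$ in place of $\alpha$. The columns of $B$ may even be all equal.
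\end{remark}

\section{A martingale certificate} \label{s: certificate}

In this section we prove Proposition~\ref{main}.

\subsection{Reductions and parameters}

Put
$$
\theta = \frac{\eta}{12}, \qquad \gamma = \frac{\alpha^2\eta}{20000}, \qquad K = (\theta\gamma)^{-2}.
$$
Call a positive integer {\em dyadic} if it has the form $2^L - 1$. Let $\EE_k$ be the event that there exists $x \in \R^n$ with
\begin{equation} \label{bad vector}
\|x\|_1 = 1, \qquad \|x_S\|_1 > \frac14, \qquad \|Ax\|_2 < \frac{\alpha^2\eta}{1000\sqrt k},
\end{equation}
where $S$ indexes the $k$ largest entries of $x$ in absolute value. It suffices to prove the following.

\medskip
\noindent{\bf Claim.} {\em Let $k$ be dyadic, $t \le \theta\gamma/2$, and $6Kk\log(en/k)(n/k)^{2t/\gamma} \le d$. If $n/k$ is sufficiently large in terms of $\alpha$ and $\eta$, then $\P(\EE_k) < n^{-\eta/16}$.}
\medskip

Indeed, suppose that the conclusion of the proposition fails for a set of size $s \le k$. Then $\EE_{k'}$ occurs for a dyadic $k' \in [s, 2s)$. The function $u \mapsto u\log(en/u)(n/u)^{2t/\gamma}$ increases on $[1,n/e]$, and its value at $2k$ is at most twice its value at $k$. So for large $C$, condition \eqref{k range} implies the assumptions of the Claim for all dyadic $k' < 2k$. Also $n \ge C$, and the union bound gives failure probability at most $n^{-\eta/16}\log_2 n \le n^{-\eta/20}$.

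We turn to the Claim. Write $b_j = \log(en/j)$ and $b = b_k$. By assumption $b$ is large. Test maps remain test maps when $t$ is increased, so we may assume that
$$
\theta\gamma/b \le t \le \theta\gamma/2 .
$$
Put $\kappa = 2t/\gamma \le \theta$ and define
$$
D_j = K b j \,(k/j)^\theta (en/j)^\kappa, \qquad 1 \le j \le k.
$$
These numbers increase with $j$, and $D_j \ge j$. Moreover $3D_k \le d$. This is because $(en/k)^\kappa \le 2(n/k)^\kappa$ if $t$ was not increased, and $(en/k)^\kappa = e^{2\theta} \le 2$ if it was.

We record two estimates. With $u = en/j$ we have $3D_j/n \le 3eK u^{2\theta-1}\log u \le u^{3\theta-1}$, since $u$ is large. As $(1-3\theta)(1+\eta) \ge 1+\eta/2$, this gives
\begin{equation} \label{close probability}
(3D_j/n)^{1+\eta} \le e^{-(1+\eta/2)b_j}.
\end{equation}
Next, $\sum_{j \le r} j^{\theta-1} \le r^\theta/\theta$ yields
\begin{equation} \label{variance sum}
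\sum_{j \le r} \frac{1}{D_j} \le \frac{(r/k)^\theta}{K\theta b}\, e^{-\kappa b_r}, \qquad 1 \le r \le k.
\end{equation}

Suppose, for a contradiction, that $\P(\EE_k) \ge n^{-\eta/16}$. From now on we work under the conditional probability $\Q = \P(\,\cdot \mid \EE_k)$, extended by the additional random choices made below. For each matrix in $\EE_k$, fix a vector $x = x(A)$ that satisfies \eqref{bad vector}. Rank the indices by decreasing $|x_i|$, breaking ties in a fixed way.

\subsection{Exposing the columns}

We expose indices in $k$ steps and record a {\em history} $H_j$, starting from the empty history $H_0$. The history contains the values of the exposed columns but not their indices. For $2^\ell \le j < 2^{\ell+1}$ put $N_j = 2^{\ell+1} - j$. Step $j$ goes as follows.

\begin{enumerate}
\item Choose $i_j$ uniformly among the $N_j$ best ranked unexposed indices. Expose it, and put $Y_j = A_{i_j}$.

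\item Let $\nu_j$ be the conditional distribution of $Y_j$ given $H_{j-1}$, under $\Q$. Let $F_j$ be the span of the columns recorded in $H_{j-1}$, so $\dim F_j \le 2(j-1) \le 2D_j$. Fix a test map $\varphi_j$ for $D_j, F_j, \nu_j$. It is a function of $H_{j-1}$ only.

\item If some unexposed index $i$ satisfies $|\ip{\varphi_j(Y_j)}{A_i}| > t$, expose the smallest such $i$, call it the {\em partner} $i_j'$, and put $Y_j' = A_{i}$. Otherwise put $i_j' = 0$ and $Y_j' = 0$.

\item Call the step {\em good} if there is no partner and $\ip{\varphi_j(Y_j)}{Y_j} \ge \alpha^2$. For a good step, let $\zeta_j \in \{-1,1\}$ be the sign of $x_{i_j}$, with $\zeta_j = 1$ if $x_{i_j} = 0$. For a bad step, let $\zeta_j = 0$. Put $H_j = (H_{j-1}, Y_j, Y_j', \zeta_j)$.
\end{enumerate}

\begin{lemma}[Ranks] \label{ranks}
The index $i_j$ has rank at most $3j-2$. For every dyadic $r \le k$, all indices of rank at most $r$ are exposed during the first $r$ steps.
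\end{lemma}

\begin{proof}
At most $2(j-1)$ indices are exposed before step $j$, and $N_j \le j$. This proves the first part. For the second part, let $r = 2^{\ell+1}-1$ and argue by induction on $\ell$. Before step $j = 2^\ell$, at most $N_j$ indices of rank at most $r$ are unexposed. If exactly $N_j$ of them are unexposed before a step $j \in [2^\ell, r]$, then $i_j$ is one of them. In any case at most $N_j - 1$ remain after that step. Since $N_r = 1$, none remains after step $r$.
\end{proof}

The next lemma says that the exposed columns can be treated as fresh samples from $\mu$, at a cost of about $n/r$ per step. It is the only place where the independence of the columns is used. For a value $h$ of $H_{j-1}$, let
$$
\Pi_j(h) = \{(y,y') \in \XX^2 : |\ip{\varphi_j(y)}{y'}| > t\}.
$$
By property (iii), this set has $\mu\otimes\mu$-measure at most $n^{-2-\eta}$.

\begin{lemma}[Counting histories] \label{counting}
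Let $r \le k$ be dyadic and $0 \le s \le k$. Let $w_1,\ldots,w_r$ and $g$ be non-negative functions such that, for all possible histories $h$ of the appropriate length,
\begin{equation} \label{weights}
\int w_j(h,y,0)\,d\mu(y) + n\iint_{\Pi_j(h)} w_j(h,y,y')\,d\mu(y)\,d\mu(y') \le 3,
\qquad \int g(h,y)\,d\mu(y) \le 1.
\end{equation}
Then
$$
\E_\Q \Big[ \prod_{j \le r} w_j(H_{j-1},Y_j,Y_j') \sum_{I} \prod_{i \in I} g(H_r,A_i) \Big]
\le e^{(1+\eta/8) r b_r} \, \frac{n^s}{s!},
$$
where $I$ runs over the sets of $s$ indices that are unexposed after step $r$.
\end{lemma}

\begin{proof}
Extend $w_j$ and $g$ by zero to histories of probability zero, and put $A_0 = 0$. Split the expectation according to the set $I$ and the values of $(i_j, i_j', \zeta_j)_{j \le r}$. Given $A$, any such list of values has probability at most $\prod_{j \le r} N_j^{-1}$. Once the list is fixed, the history is $(A_{i_j}, A_{i_j'}, \zeta_j)_{j \le r}$, which is a function of the listed columns only. It satisfies $(A_{i_j},A_{i_j'}) \in \Pi_j(H_{j-1})$ whenever $i_j' \ne 0$. We keep these constraints and drop all others.

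The distribution of $A$ under $\Q$ is at most $n^{\eta/16}$ times its distribution under $\P$. The non-zero listed indices and the elements of $I$ are distinct, so under $\P$ each term is an integral against a product of the measures $\mu_i$. Summing these non-negative integrals over all indices, distinct or not, replaces each $\mu_i$ by $n\mu$.

Now integrate in reverse order. The set $I$ contributes at most $n^s/s!$. By \eqref{weights}, each step contributes at most $3n$ for each of the three values of $\zeta_j$. The expectation is therefore at most
$$
n^{\eta/16} \cdot \frac{(9n)^r}{\prod_{j \le r} N_j} \cdot \frac{n^s}{s!}.
$$
If $r = 2^L-1$, then $\sum_{\ell<L} \ell 2^\ell = (L-2)r + L$, and hence $\prod_{j \le r} N_j = \prod_{\ell < L} (2^\ell)! \ge (r/(4e))^r$. So the middle factor is at most $(36e^{b_r})^r$. It remains to note that $n \le e^{rb_r}$, and that $36 \le e^{\eta b_r/16}$ because $b$ is large.
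\end{proof}

\begin{lemma}[Good steps] \label{good steps}
With $\Q$-probability at least $3/4$,
$$
\sum_{j \text{ good}} |x_{i_j}| \ge \frac{\eta}{192}.
$$
\end{lemma}

\begin{proof}
Fix a dyadic $r \le k$. Let $w_j(h,y,y') = e^{(1+\eta/2)b_r}$ if $y' \ne 0$ or $\ip{\varphi_j(y)}{y} < \alpha^2$, and let $w_j = 1$ otherwise. By property (ii) and \eqref{close probability}, the first integral in \eqref{weights} is at most $2$. The second term is at most $n^{-1-\eta}(en)^{1+\eta/2} \le 1$, since $n$ is large.

Let $R_r$ be the number of bad steps among the first $r$. Lemma~\ref{counting} with $s=0$ gives
$$
\E_\Q \exp\big((1+\eta/2) b_r R_r\big) \le \exp\big((1+\eta/8) r b_r\big).
$$
Since $(1+\eta/2)(1-\eta/8) \ge 1 + \eta/4$, Markov's inequality yields $\Q\{R_r > (1-\eta/8)r\} \le e^{-\eta rb/8}$. The sum of these bounds is at most $1/4$. So with probability at least $3/4$, there are at least $\eta r/8$ good steps among the first $r$, for every dyadic $r \le k$.

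Suppose this happens. Given $s \le k$, let $r$ be the largest dyadic integer with $3r-2 \le s$. Then $r \ge s/6$. By Lemma~\ref{ranks}, at least $\eta s/48$ of the $s$ best ranked indices are exposed in good steps. Lemma~\ref{Abel} shows that the sum in question is at least $(\eta/48)\|x_S\|_1 \ge \eta/192$.
\end{proof}

\subsection{The certificate}

Let $\E_{j-1}$ denote conditional expectation given $H_{j-1}$, under $\Q$. Our certificate is
$$
v = \sum_{j \le k} \big( V_j - \E_{j-1} V_j \big), \qquad \text{where } V_j = \zeta_j \varphi_j(Y_j).
$$
It is a sum of martingale differences, so $\E_\Q\|v\|_2^2 \le k$ and
\begin{equation} \label{norm v}
\Q\{\|v\|_2 \le 2\sqrt k\} \ge 3/4.
\end{equation}

For a deterministic $y \in B_2^m$, split $\ip{V_j}{y} = G_j(y) + J_j(y)$, where
$$
G_j(y) = \ip{V_j}{y}\,\mathbf{1}_{\{|\ip{V_j}{y}| \le t\}}.
$$
Put $M_r(y) = \sum_{j \le r} (G_j(y) - \E_{j-1}G_j(y))$ and $M_0 = 0$. The function $M_r(\cdot)$ is determined by $H_r$. When we evaluate such a function at a random point, the conditional expectations are always taken first.

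By property (i), $\E_{j-1}\ip{V_j}{y}^2 \le 1/D_j$. Hence $\sum_j |\E_{j-1}J_j(y)| \le \sum_j 1/(tD_j) \le \gamma$, where we used \eqref{variance sum} and $t \ge \theta\gamma/b$. So for all $y \in B_2^m$ simultaneously,
\begin{equation} \label{decomposition}
\Big| \ip{v}{y} - \sum_{j \le k} J_j(y) \Big| \le |M_k(y)| + \gamma .
\end{equation}
We need to control $M_k$ at the columns of $A$, on which it depends.

\begin{lemma}[The martingale at the columns] \label{noise}
With $\Q$-probability at least $3/4$,
$$
\sum_{i=1}^n |x_i|\,|M_k(A_i)| \le 37\gamma .
$$
\end{lemma}

\begin{proof}
{\bf Step 1: A fresh column.}
Fix a dyadic $r \le k$ and put $\lambda = b_r/\gamma$, so that $2\lambda t = \kappa b_r$. We have $b_r/b \le 1 + \log(k/r) \le (k/r)^\theta/\theta$. Together with \eqref{variance sum}, this gives
$$
\lambda^2 e^{2\lambda t} \sum_{j \le r} \frac{1}{D_j} \le \frac{b_r^2 (r/k)^\theta}{\gamma^2 K \theta b} \le b_r .
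$$
By Lemma~\ref{mgf} and Fubini's theorem, the random variables $Z_j = \int e^{\lambda|M_j(y)|}\,d\mu(y)$ satisfy
\begin{equation} \label{Z}
\E_\Q Z_j \le 2e^{b_r}, \qquad 0 \le j \le r.
\end{equation}

{\bf Step 2: Exposed columns.}
Let $T_r = \sum_{j \le r} \big(|M_{j-1}(Y_j)| + |M_{j-1}(Y_j')|\big)$, and note that $M_{j-1}(0) = 0$. We use the weights
$$
w_j(h,y,y') = Z_{j-1}^{-1} \exp\Big( \frac{\lambda}{2}|M_{j-1}(y)| + \frac{\lambda}{2}|M_{j-1}(y')| \Big).
$$
The first integral in \eqref{weights} is at most $1$. By the Cauchy--Schwarz inequality, the second term is at most $n \cdot (n^{-2-\eta})^{1/2} \le 1$. Lemma~\ref{counting} with $s=0$ gives
$$
\E_\Q \Big[ e^{\lambda T_r/2} \prod_{j \le r} Z_{j-1}^{-1} \Big] \le e^{2rb_r}.
$$
So $\lambda T_r/2 \le 3rb_r + \sum_{j \le r} \log Z_{j-1}$, except with probability $e^{-rb_r}$.

By \eqref{Z}, the average of $Z_0,\ldots,Z_{r-1}$ is at most $e^{2b_r}$, except with probability $2e^{-b_r}$. By concavity of the logarithm, this bound on the average implies $\sum_{j \le r}\log Z_{j-1} \le 2rb_r$. Therefore
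\begin{equation} \label{T}
\Q\{T_r > 10\gamma r\} \le 3e^{-b_r}.
\end{equation}

{\bf Step 3: Unexposed columns.}
Let $U$ be the sum of the $k$ largest values of $|M_k(A_i)|$ over the indices that are never exposed. Apply Lemma~\ref{counting} with $r = s = k$, $w_j = 1$ and $g = e^{\lambda|M_k|}/Z_k$. Since $n^k/k! \le e^{kb}$, we get $\E_\Q [e^{\lambda U} Z_k^{-k}] \le e^{3kb}$. As in Step~2, it follows that
\begin{equation} \label{U}
\Q\{U > 6\gamma k\} \le 3e^{-b}.
\end{equation}

{\bf Step 4: Summation.}
Recall that $e^{-b_r} = r/(en)$. The exceptional probabilities in \eqref{T}, over all dyadic $r \le k$, and in \eqref{U} add up to at most $9k/(en) \le 1/4$. Assume that none of these events occurs.

Put $e_i = |M_{j-1}(A_i)|$ if $i$ is exposed at step $j$, and $e_i = |M_k(A_i)|$ if it is never exposed. In the first case, all later test maps take values orthogonal to $A_i$. So the increments of $M(A_i)$ after step $j$ vanish, and the increment at step $j$ is at most $2t$ in absolute value. In both cases $|M_k(A_i)| \le e_i + 2t \le e_i + \gamma$.

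For $s \le k$, Lemma~\ref{ranks} shows that the $s$ best ranked indices are exposed by a dyadic time $r \le \min(2s,k)$. Their values $e_i$ thus add up to at most $T_r \le 20\gamma s$. By Lemma~\ref{Abel}, $\sum_{i \in S}|x_i|e_i \le 20\gamma$.

Outside $S$ we have $|x_i| \le 1/k$ and $\sum|x_i| \le 1$. So the exposed indices outside $S$ contribute at most $T_k/k \le 10\gamma$, and the unexposed ones contribute at most $U/k \le 6\gamma$. The total is at most $(1+20+10+6)\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
We determine the terms $J_j(A_i)$. If step $j$ is bad, then $V_j = 0$. Suppose it is good. Then $V_j$ is orthogonal to the columns exposed earlier. Since there is no partner, $|\ip{V_j}{A_i}| \le t$ for all the remaining $i \ne i_j$. Thus $J_j(A_i) = 0$ unless $i = i_j$. For $i = i_j$, we have $\ip{\varphi_j(Y_j)}{Y_j} \ge \alpha^2 > t$, and so $x_{i_j}J_j(A_{i_j}) \ge \alpha^2|x_{i_j}|$.

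The events in \eqref{norm v} and in Lemmas~\ref{good steps} and \ref{noise} occur together with $\Q$-probability at least $1/4$. When they do, \eqref{decomposition} gives
$$
\ip{v}{Ax} = \sum_i x_i\ip{v}{A_i} \ge \frac{\alpha^2\eta}{192} - 38\gamma > \frac{\alpha^2\eta}{400}.
$$
On the other hand, \eqref{bad vector} gives $\ip{v}{Ax} \le 2\sqrt k\,\|Ax\|_2 < \alpha^2\eta/500$. This contradiction proves the Claim, and with it the proposition.
\end{proof}

\begin{remark}[Limited independence]
Lemma~\ref{counting} involves at most $3k$ columns at a time, and the reduction to dyadic orders at most doubles $k$. So Theorems~\ref{general} and \ref{incoherent} hold if every $6k$ columns are independent.
\end{remark}

\section{Crowded subspaces prevent recovery} \label{s: converse}

We now show that the exponent in \eqref{SB} and the order \eqref{optimal order} are essentially the best possible.

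\begin{theorem}[Crowded subspaces] \label{converse}
Let the columns of $A$ be independent random vectors in $B_2^m$, and let $\alpha,\eta \in (0,1]$. Assume that some subspace $E$ of dimension $d$, where $1 \le d \le n/C$, satisfies
$$
\P\{\dist(X,E) < \alpha\} \ge (d/n)^{1-\eta}.
$$
Put
$$
k = 2\Big\lceil \frac{5d\log(6/\alpha)}{\eta\log(n/d)} \Big\rceil .
$$
Then, with probability at least $1 - \exp(-n^\eta/8)$, there is a vector $x$ with at most $k$ non-zero entries such that
$$
\|x\|_1 \ge k/2 \quad \text{and} \quad \|Ax\|_2 \le 4\alpha\sqrt k .
$$
Here $C$ depends only on $\alpha$ and $\eta$.
\end{theorem}

Such a vector violates the robust null space property of order $k$ for every $\tau \le 1/(11\alpha)$. It obstructs other decoders as well. Suppose a map $\Delta$ satisfies $\|\Delta(Az+e) - z\|_1 \le \tau\sqrt k\,\|e\|_2$ for all $k$-sparse $z$ and all $e$. Then $\Delta(0) = 0$, and the choice $z = x$, $e = -Ax$ gives $\tau \ge 1/(8\alpha)$.

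\begin{proof}
{\bf Step 1: Many columns near $E$.}
Let $N$ be the number of columns within distance $\alpha$ of $E$. It is a sum of independent indicators with mean at least $d(n/d)^\eta \ge n^\eta$. By Chernoff's inequality, $N \ge \frac12 d(n/d)^\eta$ with the required probability. Fix such a matrix and put $\ell = k/2$. For large $C$ we have $\ell \le d$ and $4\ell/N \le (d/n)^{\eta/2}$.

{\bf Step 2: Many signals with close measurements.}
Let $z$ have independent random signs on a uniformly random set of $\ell$ of these $N$ indices, and zeros elsewhere. Then $\E\|P_E Az\|_2^2 \le \ell$ and $\E\|P_{E^\perp}Az\|_2^2 \le \alpha^2\ell$. So with probability at least $1/2$,
$$
\|P_E Az\|_2 \le 2\sqrt\ell \quad\text{and}\quad \|P_{E^\perp}Az\|_2 \le 2\alpha\sqrt\ell .
$$
The ball of radius $2\sqrt\ell$ in $E$ can be covered by $(3/\alpha)^d$ balls of radius $2\alpha\sqrt\ell$. Hence there is a set $\mathcal Z$ of values of $z$, of probability at least $\frac12(\alpha/3)^d$, such that $\|A(z-z')\|_2 \le 4\alpha\sqrt{2\ell}$ for all $z,z' \in \mathcal Z$.

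{\bf Step 3: Two of them are far apart.}
Fix $z' \in \mathcal Z$. The probability that the supports of $z$ and $z'$ share at least $\ell/2$ indices is at most
$$
2^\ell(\ell/N)^{\ell/2} \le (d/n)^{\eta\ell/4} < (\alpha/6)^d \le \tfrac12(\alpha/3)^d .
$$
So some $z \in \mathcal Z$ shares fewer indices with $z'$. The vector $x = z - z'$ has the required properties.
\end{proof}

\begin{remark}[The remaining gap] \label{r: gap}
Without incoherence, a polynomial bound $n^{-7q}$ with a large constant $q$ gives the order \eqref{optimal order} up to a factor $n^{C/\sqrt q}$, by Theorem~\ref{general}. We do not know whether this factor can be removed for constant $q$.
\end{remark}

\section{Applications} \label{s: applications}

In this section $C, c > 0$ are absolute constants. We say that $A$ {\em allows recovery of order $k$} if, with probability at least $1 - 2n^{-c}$, it has the robust null space property of order $k$ with constant $C$. We always use the parameters of Remark~\ref{r: order}. We may assume that $d$ is large, since otherwise the statements are vacuous.

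\subsection{Log-concave and tensor columns}

\begin{corollary}[Log-concave columns] \label{log-concave}
Let $A_i = Z_i/\sqrt m$, where $Z_1,\ldots,Z_n$ are independent centered isotropic log-concave random vectors in $\R^m$. If $m \le n \le \exp(cm^{1/6})$, then $A$ allows recovery of order $cm/\log(en/m)$.
\end{corollary}

\begin{proof}
By the inequalities of Paouris \cite{Paouris, Paouris small}, a centered isotropic log-concave vector $Z$ in $\R^N$ satisfies
$$
\P\{\|Z\|_2 > C_1\sqrt N\} \le e^{-\sqrt N}, \qquad \P\{\|Z\|_2 < c_1\sqrt N\} \le e^{-c_1\sqrt N}.
$$
Condition each $Z_i$ on $\|Z_i\|_2 \le C_1\sqrt m$. This preserves independence and discards an event of probability at most $ne^{-\sqrt m}$.

If $\dim E \le m/2$, the second inequality applies to the projection of the original $Z_i$ onto $E^\perp$. So after conditioning, $\dist(Z_i,E) < c_1\sqrt{m/2}$ has probability at most $2e^{-c_1\sqrt{m/2}}$. This is at most $n^{-7\lceil\log^2 n\rceil}$. Apply Theorem~\ref{general} to $A/C_1$ with $d = m/2$.
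\end{proof}

\begin{corollary}[Tensor columns] \label{tensors}
Let the columns of $A$ be independent copies of $X = U_1 \otimes \cdots \otimes U_p$, where the $U_i$ are independent and uniform on $S^{N-1}$. Thus $m = N^p$. If $m \le n$ and $p\log^3 n \le cN$, then $A$ allows recovery of order $cm/\log(en/m)$.
\end{corollary}

\begin{proof}
Let $\dim E \le m/2$ and $f = \dist(X,E)$. The second moment matrix of $X$ is $I/m$, so $\E f^2 \ge 1/2$. As a function of $(U_1,\ldots,U_p)$, $f$ is $\sqrt p$-Lipschitz in the Euclidean metric. Concentration on a product of spheres \cite{Ledoux} gives
$$
\P\{|f - \E f| > u\} \le 2\exp(-c_1Nu^2/p).
$$
In particular $f$ has small variance, so $\E f \ge 0.6$. Hence $\P\{f < 1/2\} \le 2\exp(-c_2N/p) \le n^{-7\lceil\log^2 n\rceil}$. Apply Theorem~\ref{general} with $d = m/2$.
\end{proof}

\subsection{Coherence beyond the square-root bottleneck}

The hypothesis of the next result involves a single real random variable.

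\begin{corollary}[Coherence] \label{coherence}
Let the columns of $A$ be i.i.d. unit vectors such that
$$
\P\{|\ip{A_1}{A_2}| > \beta\} \le n^{-5}, \qquad \text{where } 0 < \beta \le \frac{1}{2\log^2 n}.
$$
Then $A$ allows recovery of order $cd/\log(en/d)$, where $d = \min(n, \beta^{-2}/4)$.
\end{corollary}

For example, the columns may be drawn uniformly from any fixed dictionary of at least $n^5$ unit vectors with coherence at most such a $\beta$.

\begin{proof}
Call unit vectors $x_1,\ldots,x_N$ {\em separated} if $|\ip{x_i}{x_j}| \le \beta$ for $i \ne j$. If a Borel subset $T$ of the sphere contains no $N$ separated vectors, then
\begin{equation} \label{separated}
\mu(T) \le Nn^{-5/2}.
\end{equation}
Indeed, $N$ independent samples from $\mu$ conditioned on $T$ fail to be separated with probability at most $N^2n^{-5}/\mu(T)^2$. For separated vectors, the matrix $\Sigma = \sum_i x_i \otimes x_i$ satisfies $\|\Sigma\| \le 1 + N\beta$ and $\|\Sigma\|_{\rm HS}^2 \le N + N^2\beta^2$.

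Let $1 \le r = \dim E \le d$. If $N = 4r$ separated vectors were within $1/2$ of $E$, we would have
$$
3r \le \operatorname{tr}(P_E\Sigma) \le \sqrt r\,\|\Sigma\|_{\rm HS} \le \sqrt 8\, r,
$$
which is false. So \eqref{separated} gives $\P\{\dist(X,E) < 1/2\} \le 4rn^{-5/2} \le (r/n)^{5/4}$.

Next, let $t = 1/\log n$ and $u \in B_2^m$. If $N$ separated vectors satisfy $|\ip{x_i}{u}| > t$, then $Nt^2 < 1 + N\beta$. Since $\beta \le t^2/2$, this forces $N < 2/t^2$. So \eqref{separated} gives $\P\{|\ip{X}{u}| > t\} \le 3t^{-2}n^{-5/2} \le n^{-9/4}$. Conditioning on $X'$ and taking $u = PX'$, we obtain \eqref{IN}. Theorem~\ref{incoherent} applies with $\alpha = 1/2$ and $\eta = 1/4$.
\end{proof}

\begin{remark}[The exponent in the incoherence assumption]
Fix a small constant $t$, and let $X$ be uniform on $n^2$ separated vectors with $\beta \le t^2/2$. The proof above shows that, for large $n$, \eqref{SB} holds with $\alpha = \eta = 1/2$ and $d = \min(n,\beta^{-2}/4)$, and that the probability in \eqref{IN} is $O(n^{-2})$. Yet two columns coincide with probability bounded away from zero. So the exponent in \eqref{IN} cannot be lowered below $2$.
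\end{remark}

\subsection{Sparse columns}

Split $[m]$ into $s$ blocks of equal size. Let $X$ have one entry $\pm s^{-1/2}$ in each block and zeros elsewhere, with independent uniform positions and signs.

\begin{corollary}[Sparse columns] \label{sparse}
Let the columns of $A$ be independent copies of this vector $X$. Assume that $m \le n \le m^L$ and $CL\log n \le s \le m^{1/10}$ for some $L \ge 1$. Then $A$ allows recovery of order $cm/\log(en/m)$.
\end{corollary}

\begin{proof}
{\bf Step 1: Small ball probability.}
Let $\dim E \le m/8$ and $f(X) = \|P_EX\|_2$. Then $\E f^2 \le 1/8$, so the median of $f$ is at most $1/2$. The function $f$ is convex and $1$-Lipschitz, and the blocks of $X$ are independent with ranges of diameter at most $2/\sqrt s$. Talagrand's convex distance inequality \cite{Talagrand} gives $\P\{f > 1/2 + u\} \le 2e^{-su^2/16}$. Taking $u = 1/4$, we get $\P\{\dist(X,E) < 1/2\} \le n^{-2}$.

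{\bf Step 2: Incoherence.}
Fix a projection $P$. Consider the bipartite graph on two copies of $[m]$ whose edges are the pairs with $|P_{aa'}| > s^{-2}$. The rows of $P$ have norm at most $1$, so all degrees are at most $s^4$. Hence the graph contains at most $2m(4s^4)^\ell$ trees with $\ell$ edges.

Let $\Gamma$ be the subgraph induced by the supports of $X$ and $X'$, one in each copy. Any $N$ given vertices lie in $\Gamma$ with probability at most $(s/m)^N$. Summing over the at most $2^j$ compositions of $j$, we see that the expected number of forests in $\Gamma$ with $j$ edges and no isolated vertices is at most
$$
2^j (2s)^j (4s^5/m)^j = (16s^6/m)^j \le m^{-j/4}.
$$
For $j = \lceil 12L\rceil$ this is at most $n^{-3}$.

If there is no such forest, then $\Gamma$ has fewer than $2j$ non-isolated vertices. Since $\|P\| \le 1$, pairs of these vertices contribute at most $j/s$ to $|\ip{PX}{X'}|$. The other pairs contribute at most $s^2 \cdot s^{-2}/s$. Thus $|\ip{PX}{X'}| \le (j+1)/s \le 1/\log n$. Theorem~\ref{incoherent} applies with $\alpha = 1/2$, $\eta = 1$ and $d = m/8$.
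\end{proof}

\section{Notes} \label{s: notes}

\paragraph{For Section~\ref{s: introduction}}
The two column models, and an incoherence parameter for heavy-tailed columns, appear in \cite[Section~5.5]{V}. Restricted isometries with independent columns are studied in \cite[Section~5.6]{V} and \cite{ALPT, GLPT}. Estimates on general sets are given in \cite{PV} for sub-gaussian columns and in \cite{DHUW} for columns with Weibull-type tails. For rows sampled from bounded orthonormal systems, see the recent bounds of \cite{BIK}.

\paragraph{For Section~\ref{s: recovery}}
The small ball method for rows is due to Koltchinskii and Mendelson \cite{KM}. It was applied to sparse recovery in \cite{LM, DLR}, and the second paper emphasizes that restricted isometries can require more measurements than recovery does. The greedy construction in the proof of Theorem~\ref{general} is an energy decrement argument, of the kind used for weak regularity in \cite{FK}. Recovery with randomly perturbed deterministic matrices, as in Remark~\ref{r: smoothed}, was studied in \cite{AHT}.

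\paragraph{For Section~\ref{s: certificate}}
Inexact dual certificates that are built in stages go back to Gross \cite{Gross}; see also \cite{CP RIPless}. There the signal is fixed and the stages use fresh rows. Here the vector depends on the matrix, and the martingale is formed under the conditioned distribution. Revealing randomly chosen variables and working with the conditional distributions of the others is familiar from the pinning lemmas of \cite{Montanari, RT}.

\paragraph{For Section~\ref{s: converse}}
The proof adapts the standard packing argument for the number of measurements, see \cite[Chapter~10]{FR}.

\paragraph{For Section~\ref{s: applications}}
For general log-concave columns, the order $m/\log^2(en/m)$ was proved in \cite{ALPT}, in a wider range of $n$ than that of Corollary~\ref{log-concave}. For independent sub-exponential {\em entries}, the optimal order is due to Foucart and Lai \cite{FL}. The conditioning of random tensors is studied in \cite{V tensors}, and restricted isometries with tensor columns of order two in \cite{FJ}.

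For a fixed incoherent dictionary, the square-root bottleneck can be passed for {\em random} supports and signs, given a bound on the spectral norm \cite{Tropp, CP}. Corollary~\ref{coherence} puts the randomness in the choice of the columns instead, and it covers all signals. The order of sparsity in Corollary~\ref{sparse} is known from the theory of expanders \cite{BGIKS}. Such sparse matrices cannot be restricted isometries of that order when $n/m$ is a power of $m$; see \cite{NN}.

\begin{thebibliography}{99}

\bibitem{ALPT} Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2011).
Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling,
{\em Constr. Approx.}, {\bf 34}, 61--88.

\bibitem{AHT} Aigner-Horev, E., Hefetz, D. and Trushkin, M. (2025).
Smoothed analysis in compressed sensing, preprint.

\bibitem{BGIKS} Berinde, R., Gilbert, A., Indyk, P., Karloff, H. and Strauss, M. (2008).
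Combining geometry and combinatorics: a unified approach to sparse signal recovery,
in {\em Proc. 46th Allerton Conference}, 798--805.

\bibitem{BIK} Burstein, W., Iosevich, A. and Krause, B. (2026).
Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

\bibitem{CP} Cand\`es, E. and Plan, Y. (2009).
Near-ideal model selection by $\ell_1$ minimization,
{\em Ann. Statist.}, {\bf 37}, 2145--2177.

\bibitem{CP RIPless} Cand\`es, E. and Plan, Y. (2011).
A probabilistic and RIPless theory of compressed sensing,
{\em IEEE Trans. Inform. Theory}, {\bf 57}, 7235--7254.

\bibitem{DHUW} Diao, T., Hu, X., Ulyanov, V. and Wang, H. (2026).
Uniform concentration for $\alpha$-subexponential random operators, arXiv:2603.09487.

\bibitem{DLR} Dirksen, S., Lecu\'e, G. and Rauhut, H. (2018).
On the gap between restricted isometry properties and sparse recovery conditions,
{\em IEEE Trans. Inform. Theory}, {\bf 64}, 5478--5487.

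\bibitem{Donoho} Donoho, D. (2005).
Neighborly polytopes and sparse solutions of underdetermined linear equations,
technical report, Stanford University.

\bibitem{FJ} Fengler, A. and Jung, P. (2019).
On the restricted isometry property of centered self Khatri-Rao products, preprint.

\bibitem{FL} Foucart, S. and Lai, M.-J. (2010).
Sparse recovery with pre-Gaussian random matrices,
{\em Studia Math.}, {\bf 200}, 91--102.

\bibitem{FR} Foucart, S. and Rauhut, H. (2013).
{\em A Mathematical Introduction to Compressive Sensing.} New York: Birkh\"auser.

\bibitem{FK} Frieze, A. and Kannan, R. (1999).
Quick approximation to matrices and applications,
{\em Combinatorica}, {\bf 19}, 175--220.

\bibitem{Gross} Gross, D. (2011).
Recovering low-rank matrices from few coefficients in any basis,
{\em IEEE Trans. Inform. Theory}, {\bf 57}, 1548--1566.

\bibitem{GLPT} Gu\'edon, O., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2017).
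On the interval of fluctuation of the singular values of random matrices,
{\em J. Eur. Math. Soc.}, {\bf 19}, 1469--1505.

\bibitem{HW} Haussler, D. and Welzl, E. (1987).
$\varepsilon$-nets and simplex range queries,
{\em Discrete Comput. Geom.}, {\bf 2}, 127--151.

\bibitem{KM} Koltchinskii, V. and Mendelson, S. (2015).
Bounding the smallest singular value of a random matrix without concentration,
{\em Int. Math. Res. Not.}, 12991--13008.

\bibitem{KPW} Koml\'os, J., Pach, J. and Woeginger, G. (1992).
Almost tight bounds for $\varepsilon$-nets,
{\em Discrete Comput. Geom.}, {\bf 7}, 163--173.

\bibitem{LM} Lecu\'e, G. and Mendelson, S. (2017).
Sparse recovery under weak moment assumptions,
{\em J. Eur. Math. Soc.}, {\bf 19}, 881--904.

\bibitem{Ledoux} Ledoux, M. (2001).
{\em The Concentration of Measure Phenomenon.} Providence: American Mathematical Society.

\bibitem{Montanari} Montanari, A. (2008).
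Estimating random variables from random sparse observations,
{\em Eur. Trans. Telecommun.}, {\bf 19}, 385--403.

\bibitem{NN} Nelson, J. and Nguyen, H. (2013).
Sparsity lower bounds for dimensionality reducing maps,
in {\em Proc. 45th ACM Symposium on Theory of Computing}, 101--110.

\bibitem{Paouris} Paouris, G. (2006).
Concentration of mass on convex bodies,
{\em Geom. Funct. Anal.}, {\bf 16}, 1021--1049.

\bibitem{Paouris small} Paouris, G. (2012).
Small ball probability estimates for log-concave measures,
{\em Trans. Amer. Math. Soc.}, {\bf 364}, 287--308.

\bibitem{PV} Plan, Y. and Vershynin, R. (2025).
Random matrices acting on sets: independent columns, preprint.

\bibitem{RT} Raghavendra, P. and Tan, N. (2012).
Approximating CSPs with global cardinality constraints using SDP hierarchies,
in {\em Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms}, 373--387.

\bibitem{Talagrand} Talagrand, M. (1995).
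Concentration of measure and isoperimetric inequalities in product spaces,
{\em Inst. Hautes \'Etudes Sci. Publ. Math.}, {\bf 81}, 73--205.

\bibitem{Tropp} Tropp, J. (2008).
On the conditioning of random subdictionaries,
{\em Appl. Comput. Harmon. Anal.}, {\bf 25}, 1--24.

\bibitem{V} Vershynin, R. (2012).
Introduction to the non-asymptotic analysis of random matrices,
in {\em Compressed Sensing: Theory and Applications}, edited by Eldar, Y. and Kutyniok, G., pp. 210--268.
Cambridge: Cambridge University Press.

\bibitem{V tensors} Vershynin, R. (2020).
Concentration inequalities for random tensors,
{\em Bernoulli}, {\bf 26}, 3139--3162.

\end{thebibliography}
\end{document}
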